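# A Short Proof of the Bias and Variance Bounds for Blocked Smoothing in High-Dimensional State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give elementary proofs of the two guarantees obtained by Finke and Singh for blocked particle smoothing: bounds on the asymptotic variance and on the bias which depend on neither the time horizon nor the model dimension. The existing proofs rest on a central limit theorem for interacting particle systems and on a generalised Dobrushin comparison theorem. We need neither. First, we derive the variance bound from a telescoping sum and the classical central limit theorem. We then derive the bias bound by exchanging components between two independent trajectories and counting paths. Finally, we show by example that the published bias bound is false without a weak-interaction hypothesis, which its proof inherits but its statement omits.

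## I. Introduction

Particle filters and smoothers approximate conditional distributions in state-space models. In high dimensions, the number of particles they require typically grows exponentially. Blocking avoids this by treating small groups of components separately, at the price of a bias.

For *filtering*, Rebeschini and van Handel [2] proved that this bias decays exponentially in the distance to the block boundary. They applied Dobrushin's comparison theorem repeatedly, to obtain filter stability, a one-step error bound and decay of correlations for the blocked filter. In [3], they developed more general comparison theorems so that only the spatial interactions need to be weak. The later bias analyses known to us, e.g. [4], [5], also use Dobrushin's method.

For *smoothing*, Finke and Singh [1] introduced blocked backward kernels. Their main result consists of a central limit theorem with a dimension-free variance bound [1, Proposition 2] and a dimension-free bias bound [1, Proposition 3]. The proofs construct three auxiliary state-space models and then invoke [6, Theorem 3.1] and the proof of [3, Theorem 4.3]. Their motivating lower bound for unblocked smoothers is a separate result which we do not treat.

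We prove both bounds from first principles. Our contributions, stated in Section III, are the following.

- In Subsection III-A, we obtain the variance bound under the original assumptions, with a smaller constant and a finite-sample counterpart (Proposition 1).
- In Subsection III-B, we obtain the bias bound (Proposition 2). We impose a weak-interaction condition of the kind required by [3]. No such condition is printed in [1], but the statement is false without one (Example 1).
- In Subsection III-C, we extend the bias bound to other filter approximations considered in [1] (Proposition 3). The first two results do not depend on this extension.

The coupling we use is a variant of known constructions. Exchanging a cluster between two independent samples is due to van den Berg [7]; see also [8]. The auxiliary variables are of Edwards–Sokal type [9]. The two devices are combined in Sheffield's cluster swapping [10] and, for general Gibbs fields, in the closely related representations of [11], [12]. From [3], we take the space–time viewpoint and the separation of temporal from spatial dependence. Telescoping sums like ours are standard for particle methods [6]. What we add is the observation that these tools suffice to analyse blocking.

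## II. Blocked Particle Smoothing

In this section, we recall the setting of [1] and state our assumptions.

### A. The Model

Let $\mathbb V$ be the vertex set of a finite graph with distance $d$, and fix a range $R\ge1$. For $v\in\mathbb V$ and $L\subseteq\mathbb V$, write
$$
\mathcal N(v):=\{u: d(u,v)\le R\},\qquad \mathcal N(L):=\bigcup_{v\in L}\mathcal N(v),\qquad \Delta:=\max_v|\mathcal N(v)|.
$$
The state space is a product $\mathbb X=\prod_v\mathbb X_v$ of Polish spaces with reference measures $\psi_v$. The initial, transition and observation densities are products over $v$ of positive densities $m_v(x_v)$, $p_v(z_{\mathcal N(v)},x_v)$ and $g_v(x_v,y_v)$. We put $p_L(z,x):=\prod_{v\in L}p_v(z_{\mathcal N(v)},x_v)$ and $p:=p_{\mathbb V}$.

The observations $y_{1:T}$ are fixed. We absorb them into the measures
$$
\lambda_{1,v}:=m_v\,g_v(\cdot,y_{1,v})\,\psi_v,\qquad \lambda_{t,v}:=g_v(\cdot,y_{t,v})\,\psi_v\quad(t>1),
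$$
which are finite, as in [1]. Products of these are denoted by $\lambda_{t,L}$, $\lambda_t:=\lambda_{t,\mathbb V}$ and $\lambda_{1:t}$. The joint smoothing distribution is
$$
\mathbb Q_t(\mathrm dx_{1:t})\propto\lambda_{1:t}(\mathrm dx_{1:t})\prod_{s=2}^t p(x_{s-1},x_s),\tag{1}
$$
and its time-$t$ marginal is the filter $\pi_t$.

### B. Blocked Filters and Smoothers

Let $\mathcal K$ be a partition of $\mathbb V$. The *blocked filter* $\tilde\pi_t$ is defined by $\tilde\pi_1^L\propto\lambda_{1,L}$ and
$$
\tilde\pi_t:=\bigotimes_{K\in\mathcal K}\tilde\pi_t^K,\qquad \tilde\pi_{t+1}^L(\mathrm dx_L)\propto\tilde\pi_t(p_L(\cdot,x))\,\lambda_{t+1,L}(\mathrm dx_L),\tag{2}
$$
where $L$ may be any subset of $\mathbb V$.

Fix $K\in\mathcal K$, with complement $K^c$ and boundary $\partial K:=\{v\in K:\mathcal N(v)\not\subseteq K\}$. For probability measures $\nu=(\nu_1,\dots,\nu_T)$ on $\mathbb X$, define the *blocked backward kernels* and the *blocked smoother* by
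$$
B_{\nu_t}(x,\mathrm dz):=\frac{p_K(z,x)\,\nu_t(\mathrm dz)}{\nu_t(p_K(\cdot,x))},\qquad
\mathbb S[\nu](\mathrm dx_{1:T}):=\nu_T(\mathrm dx_T)\prod_{t=1}^{T-1}B_{\nu_t}(x_{t+1},\mathrm dx_t).\tag{3}
$$
If $F$ only involves components in $K$, then $\mathbb S[\nu](F)$ only involves the marginal of $\nu_T$ on $K$ and those of $\nu_1,\dots,\nu_{T-1}$ on $\mathcal N(K)$. Inserting particle approximations of these marginals gives the blocked forward-smoothing estimator analysed in [1].

We set $\bar{\mathbb Q}_T:=\mathbb S[\tilde\pi]$ and $\hat{\mathbb Q}_T:=\mathbb S[\pi]$. Equation (A.7) below shows that $\bar{\mathbb Q}_T$ is the measure of the same name in [1].

### C. Assumptions

The first two assumptions are contained in those of [1].

**Assumption 1 (strong mixing).** *There is $\varepsilon>1$ such that $\varepsilon^{-1}\le p_v\le\varepsilon$ for all $v$.*

**Assumption 2 (local test function).** *$F(x_{1:T})=f(x_r)$ for some $r\le T$, where $|f|\le1$ and $f$ depends only on the components in a set $J\subseteq K$.*

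The third is used only for the bias.

**Assumption 3 (weak interaction).** *There are $\alpha\ge1$, $\eta>1$ and measurable functions $\tau_v\colon\mathbb X_v^2\to[\alpha^{-1},\alpha]$ such that*
$$
\eta^{-1}\le\frac{p_v(z_{\mathcal N(v)},x_v)}{\tau_v(z_v,x_v)}\le\eta\qquad\text{for all }v,z,x,
$$
*and, with $\kappa:=2\alpha^4-1$,*
$$
\rho:=\kappa\,\Delta(\Delta+1)(1-\eta^{-4})<1.
$$

The choice $\tau_v\equiv1$, $\alpha=1$, $\eta=\varepsilon$ gives the regime of [2], in which $\varepsilon$ is close to $1$. General $\alpha$ gives the regime of [3], in which a component may depend strongly on its own past provided that $\eta$ is close to $1$.

**Remark 1.** We recall the explicit hypothesis of [3, Theorem 4.3] from memory; no proof below relies on it. With $s:=(\alpha\eta)^{-2}$, it entails
$$
3k\Delta^2(1-\eta^{-2(\Delta+1)})+(1-s)^k<s\qquad\text{for some }k\in\mathbb N.
$$
Since $(1-s)^k\ge s(1-ks)$, this gives $3\Delta^2(1-\eta^{-4})<\alpha^{-4}$, and hence $\rho<1$ whenever $\Delta\ge2$. If $\Delta=1$, the components are independent and there is no bias.

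## III. Theoretical Analysis

In this section, we state our results. The propositions are proved in the Appendix.

### A. Variance

The variance bound uses no property of the distributions being sampled.

**Proposition 1 (asymptotic variance).** *Let $\nu_1,\dots,\nu_T$ be any probability measures on $\mathbb X$. Let $\nu_t^N$ be the empirical measure of $N$ IID draws from $\nu_t$, taken independently for each $t$. Under Assumptions 1 and 2, the error $\mathcal E^N:=\mathbb S[\nu^N](F)-\mathbb S[\nu](F)$ satisfies*
$$
\sqrt N\,\mathcal E^N\Rightarrow\mathrm N(0,\sigma^2)\quad\text{as }N\to\infty,\qquad\text{where }\sigma^2\le\varepsilon^{4|K|}.
$$
*Moreover, $\mathbb E[(\mathcal E^N)^2]\le\varepsilon^{10|K|}/N$ for every $N$.*

Taking $\nu=\tilde\pi$ and $\nu=\pi$ gives the two parts of [1, Proposition 2], with asymptotic means $\bar{\mathbb Q}_T(F)$ and $\hat{\mathbb Q}_T(F)$. The bound $\sigma^2\le \mathrm e^{c_1|K|}$ holds with $c_1=4\log\varepsilon$ in place of $\log(8\varepsilon^8)$.

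### B. Bias

Put $n:=\lceil d(J,\partial K)/(2R)\rceil$. We take $n$ to be finite, since otherwise the proofs show that the bias is zero.

**Proposition 2 (asymptotic bias).** *Under Assumptions 2 and 3,*
$$
|\bar{\mathbb Q}_T(F)-\mathbb Q_T(F)|\le2|J|\rho^{\,n}\le c_2|J|\,\mathrm e^{-c_3d(J,\partial K)},
$$
*where $c_2=2$ and $c_3=\log(1/\rho)/(2R)$.*

This is the inequality of [1, Proposition 3]. For instance, if Assumption 1 holds with $\varepsilon\le1+1/(8\Delta(\Delta+1))$, then $\rho\le1/2$ and we may take $c_3=(\log2)/(2R)$. The case $r=T$ bounds the bias of the blocked filter.

In [1], the inequality is asserted without Assumption 3, with constants depending only on $\varepsilon$ and $R$. That assertion fails for every $\varepsilon>1$, because of the classical phase transition of the Ising model on a tree [13, Chapter 12].

**Example 1 (strong interaction).** Given $\varepsilon>1$, put $\theta:=1-\varepsilon^{-1}$ and choose an integer $b>1/\theta$. The map $y\mapsto\tanh(b\operatorname{artanh}(\theta y))$ vanishes at $0$, has slope $b\theta>1$ there, and is less than $1$ at $y=1$. It therefore has a fixed point $y_*\in(0,1)$. Equivalently,
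$$
(1+\theta y_*x)^b\propto1+y_*x,\qquad x\in\{-1,1\}.\tag{4}
$$

Let the graph be the $b$-ary tree of depth $T-1$ with root $o$. Take $R=1$, $\mathbb X_v=\{-1,1\}$ with the uniform law $\psi_v$, and $m_v\equiv1$. Set $p_o\equiv1$ and
$$
p_v(z_{\mathcal N(v)},x_v):=1+\theta z_{\mathrm{parent}(v)}x_v,\qquad v\ne o.
$$
Assumption 1 holds. Let $g_v(x,y):=1+xy$, a density with respect to the uniform law on $(-1,1)$. We observe $y_*$ at every leaf at time $T$, and $0$ everywhere else. Let the blocks be the set of leaves and its complement $K$. Take $J=\{o\}$ and $F=x_{1,o}$.

The value $\bar{\mathbb Q}_T(F)$ does not involve the time-$T$ observations outside $K$. By the symmetry $x\mapsto-x$, it is zero.

For a vertex $v$ at depth $k$, consider the likelihood of the time-$T$ observations at the leaves below $v$, given $X_{k+1,v}=x$. We claim that it is proportional to $1+y_*x$. This holds at the leaves. If it holds for the children of $v$, each child contributes a factor proportional to $1+\theta y_*x$, so it holds for $v$ by (4). At the root, we obtain $\mathbb Q_T(F)=y_*$.

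The bias thus equals $y_*$ for all $T\ge2$, although $d(J,\partial K)=T-2$. Since $\Delta\le b+2$, letting the constants depend on $\Delta$ does not help. One instance is $\varepsilon=8/3$, $b=2$, $y_*=4/5$.

### C. Other Filter Approximations

When the smoother is run on the output of a blocked particle filter, [1, Remark 2] weights the particles over all of $\mathcal N(K)$. These weighted samples target $\tilde\pi_t^{\mathcal N(K)}$ from (2), which need not be a marginal of $\tilde\pi_t$. The next result covers this implementation as well as sampling from the exact filter. Like [1, Proposition 3], it concerns the target distributions and is not a limit theorem for the blocked particle filter.

**Proposition 3 (other filter approximations).** *Suppose that either*

1. *$\nu=\pi$, or*
2. *$\nu_T=\tilde\pi_T$ and, for $t<T$, the marginal of $\nu_t$ on $\mathcal N(K)$ is $\tilde\pi_t^{\mathcal N(K)}$.*

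*Under Assumptions 2 and 3,*
$$
|\mathbb S[\nu](F)-\mathbb Q_T(F)|\le2\kappa|J|\Bigl(n+\frac1{1-\rho}\Bigr)\rho^{\,n}.
$$

As $n\rho^{n/2}$ is bounded, this is again at most $c_2|J|\mathrm e^{-c_3d(J,\partial K)}$, now with $c_3=\log(1/\rho)/(4R)$ and with $c_2$ depending only on $\kappa$ and $\rho$.

### D. Consistency

For IID samples from the blocked filters, Propositions 1 and 2 give
$$
\mathbb E\bigl[(\mathbb S[\nu^N](F)-\mathbb Q_T(F))^2\bigr]^{1/2}\le2|J|\rho^{\,n}+\varepsilon^{5|K|}N^{-1/2}.
$$
For fixed $J$, the error therefore vanishes uniformly in $T$ and $|\mathbb V|$ if $d(J,\partial K)\to\infty$ and $|K|=o(\log N)$.

## IV. Summary

We have proved the variance and bias bounds for blocked smoothing without comparison theorems or Feynman–Kac limit theory. The variance is bounded because each blocked backward kernel contracts oscillations. The bias is small because the exact and blocked smoothers share all factors in the interior of the block, so that their samples can be exchanged on any cluster which avoids the boundary.

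## Appendix

### A. Outline

Subsection B proves Proposition 1. Subsection C constructs a coupling, from which Subsection D deduces Proposition 2. Subsection E is needed only for Proposition 3. We write $\operatorname{osc}(h):=\sup h-\inf h$, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

### B. Central Limit Theorem

*Proof (of Proposition 1):* Put $a:=\varepsilon^{2|K|}$ and $\omega_t:=(1-1/a)^{t-r}$, so that $\sum_{t\ge r}\omega_t=a$. By Assumption 1,
$$
B_{\nu_t}(x,\mathrm dz)=k_t(z,x)\,\nu_t(\mathrm dz),\qquad k_t(z,x):=\frac{p_K(z,x)}{\nu_t(p_K(\cdot,x))}\in[1/a,a].
$$
Let $h_r:=f$ and $h_{t+1}:=B_{\nu_t}h_t$. Since $B_{\nu_t}(x,\cdot)\ge\nu_t/a$ for all $x$, we have $\operatorname{osc}(h_t)\le2\omega_t$. Hence $h_t$ has variance at most $\omega_t^2$ under any law, and in particular under $B_{\nu_t}(x,\cdot)$. The function $u_t(z,x):=k_t(z,x)[h_t(z)-h_{t+1}(x)]$ therefore satisfies
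$$
\nu_t(u_t(\cdot,x))=0,\qquad\nu_t(u_t(\cdot,x)^2)\le a\omega_t^2.\tag{A.1}
$$

Let $\mu_t$ and $\mu_t^N$ be the time-$t$ marginals of $\mathbb S[\nu]$ and $\mathbb S[\nu^N]$. Put $U_t(x):=\nu_t^N(u_t(\cdot,x))$ and $Z_t(x):=\nu_t^N(k_t(\cdot,x))\ge1/a$. Then $B_{\nu_t^N}h_t-h_{t+1}=U_t/Z_t$. Summing the differences $\mu_t^N(h_t)-\mu_{t+1}^N(h_{t+1})$ gives
$$
\mathcal E^N=\nu_T^N(\varphi_T)+\sum_{t=r}^{T-1}\mu_{t+1}^N(U_t/Z_t),\qquad\varphi_T:=h_T-\nu_T(h_T).\tag{A.2}
$$

The measure $\mu_{t+1}^N$ is built from the samples at times after $t$, so it is independent of $(U_t,Z_t)$. By Jensen's inequality and (A.1), the time-$t$ term of (A.2) has $L^2$ norm at most $a^{3/2}\omega_t/\sqrt N$, for $r\le t\le T$. Thus $\|\mathcal E^N\|_2\le a^{5/2}/\sqrt N$, which is the finite-sample bound. The argument applies to any $r$ and any bounded function on $\mathbb X$, so that
$$
\|(\mu_t^N-\mu_t)(h)\|_2\le a^{5/2}\sup|h|/\sqrt N\qquad\text{for all }t\le T.\tag{A.3}
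$$

Now split
$$
\mu_{t+1}^N(U_t/Z_t)=\mu_{t+1}(U_t)+(\mu_{t+1}^N-\mu_{t+1})(U_t)+\mu_{t+1}^N\bigl(U_t(1-Z_t)/Z_t\bigr).
$$

- The first term equals $\nu_t^N(\varphi_t)$, where $\varphi_t(z):=\mu_{t+1}(u_t(z,\cdot))$. By (A.1), $\nu_t(\varphi_t)=0$ and $\nu_t(\varphi_t^2)\le a\omega_t^2$.
- Given the later samples, the second term is an average of $N$ centred IID variables $(\mu_{t+1}^N-\mu_{t+1})(u_t(\xi,\cdot))$, where $\xi\sim\nu_t$. By (A.3) and $|u_t|\le2a$, its second moment is at most $4a^7/N^2$.
- By independence and Cauchy–Schwarz, the third term has $L^1$ norm at most $a\sup_x\|U_t(x)\|_2\|1-Z_t(x)\|_2\le a^2/N$.

Hence $\sqrt N\mathcal E^N-\sum_{t=r}^T\sqrt N\nu_t^N(\varphi_t)\to0$ in probability. The summands are independent, so the classical central limit theorem gives a centred normal limit with variance
$$
\sigma^2=\sum_{t=r}^T\nu_t(\varphi_t^2)\le a\sum_{t\ge r}\omega_t^2\le a^2.\qquad\square
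$$

### C. The Exchange Coupling

Consider a product space indexed by a finite set of *sites*, with a finite product measure $\lambda$. Let $(\phi_e)$ be a finite family of *factors*. Each $\phi_e$ depends only on the sites in a set $S_e$ and takes values in $[b_e^{-1},b_e]$.

A *path* is a sequence $i_0,e_1,i_1,\dots,e_m,i_m$, with $m\ge0$, of distinct sites and distinct factors such that $i_{j-1},i_j\in S_{e_j}$. Its *weight* is $\prod_{j=1}^m(1-b_{e_j}^{-4})$.

**Lemma 1.** *Let $P$ and $P'$ be probability measures with $\lambda$-densities $H\prod_e\phi_e$ and $H'\prod_e\phi_e$, where $H,H'\ge0$ depend only on the sites in a set $W$. We can jointly construct $X\sim P$, $X''\sim P'$ and a random set of 'open' factors such that*

1. *the probability that all factors of a given path are open is at most its weight;*
2. *$X_i=X_i''$ unless a path of open factors joins $i$ to $W$.*

*Proof:* Draw $X\sim P$ and $X'\sim P'$ independently. Given these, close each factor $e$ independently with probability
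$$
\frac{b_e^{-2}}{\phi_e(X)\phi_e(X')}\in[b_e^{-4},1],
$$
and let $O$ be the set of factors left open. This gives Part 1.

Given $O$, the density of $(X,X')$ with respect to $\lambda\otimes\lambda$ is proportional to
$$
H(x)H'(x')\prod_{e\in O}\bigl[\phi_e(x)\phi_e(x')-b_e^{-2}\bigr].\tag{A.4}
$$
Let $C$ be the set of sites not joined to $W$ by an open path. It is determined by $O$ and is disjoint from $W$. For $e\in O$, the set $S_e$ lies either inside $C$ or outside it. Exchanging $x_C$ with $x'_C$ therefore preserves (A.4), and it also preserves $\lambda\otimes\lambda$. Consequently, $X'':=(X_C,X'_{C^c})$ has the same law as $X'$, which gives Part 2. $\square$

### D. Asymptotic Bias

We now take the sites to be the pairs $(s,v)\in\{1,\dots,t\}\times\mathbb V$. Each transition density $p_v(x_{s-1,\mathcal N(v)},x_{s,v})$ is the product of two factors:

- a *temporal* factor $\tau_v$ on the sites $(s-1,v)$ and $(s,v)$, with $b_e=\alpha$;
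- an *interaction* factor $p_v/\tau_v$ on the sites $\{s-1\}\times\mathcal N(v)$ and $(s,v)$, with $b_e=\eta$.

A path of temporal factors moves straight forwards or straight backwards in time. The total weight of such paths from a given site, including the empty one, is thus at most
$$
1+2\sum_{j\ge1}(1-\alpha^{-4})^j=\kappa.
$$
Call such a path followed by one interaction step a *leg*. A site belongs to at most $\Delta+1$ interaction factors, each of which has at most $\Delta$ other sites. The legs from a given site therefore have total weight at most $\rho$. Iterating,
$$
\text{the paths of exactly $k$ legs from a given site have total weight at most }\rho^k.\tag{A.5}
$$
Each leg moves the spatial coordinate by at most $2R$.

Let $D:=\mathcal N(K^c)=K^c\cup\partial K$ and $\ell(v):=\lceil d(v,D)/(2R)\rceil$. A walk in the graph can only leave $K$ through $\partial K$, so $\ell(v)\ge n$ for $v\in J$. We call a probability measure on $\mathbb X^t$ *admissible* if it has the form
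$$
H(x_{1:t,D})\,\lambda_{1:t}(\mathrm dx_{1:t})\prod_{s=2}^tp_K(x_{s-1},x_s)\tag{A.6}
$$
for some $H\ge0$.

**Lemma 2.** *Under Assumption 3, any two admissible laws on $\mathbb X^t$ have a coupling such that $\mathbb P(X_{s,v}\ne X''_{s,v})\le\rho^{\ell(v)}$ for all $(s,v)$. This remains true if $\lambda_{1:t}$ is replaced by any other finite product measure.*

*Proof:* Apply Lemma 1 with $W=\{1,\dots,t\}\times D$. Any path from $(s,v)$ to $W$ begins with $\ell(v)$ legs. By a union bound and (A.5), the probability that some such initial segment is open is at most $\rho^{\ell(v)}$. $\square$

*Proof (of Proposition 2):* By (1), $\mathbb Q_T$ is admissible, because $p=p_Kp_{K^c}$ and $p_{K^c}$ only involves components in $D$.

Let $\tilde\pi_{t,K^c}$ be the marginal of $\tilde\pi_t$ on $K^c$. When (2) is substituted into (3), the denominators of the backward kernels cancel, leaving
$$
\bar{\mathbb Q}_T(\mathrm dx_{1:T})\propto\prod_{t=1}^T\lambda_{t,K}(\mathrm dx_{t,K})\,\tilde\pi_{t,K^c}(\mathrm dx_{t,K^c})\prod_{t=2}^Tp_K(x_{t-1},x_t).\tag{A.7}
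$$
By (2), $\tilde\pi_{t,K^c}$ has a density with respect to $\lambda_{t,K^c}$. Hence $\bar{\mathbb Q}_T$ is admissible too, and Lemma 2 gives
$$
|\bar{\mathbb Q}_T(F)-\mathbb Q_T(F)|\le2\sum_{v\in J}\mathbb P(X_{r,v}\ne X''_{r,v})\le2|J|\rho^{\,n}.\qquad\square
$$

### E. Other Filter Approximations

*Proof (of Proposition 3):* We may assume that each $\nu_t$ is the time-$t$ marginal of an admissible law $P_t$ on $\mathbb X^t$. In Case 1, take $P_t=\mathbb Q_t$. In Case 2, take $P_1=\pi_1$, $P_T=\bar{\mathbb Q}_T$ and, for $1<t<T$,
$$
P_t(\mathrm dx_{1:t})\propto\bar{\mathbb Q}_{t-1}(\mathrm dx_{1:t-1})\,p_{\mathcal N(K)}(x_{t-1},x_t)\,\lambda_t(\mathrm dx_t).
$$
This law is admissible by (A.7). By (2), its time-$t$ marginal on $\mathcal N(K)$ is $\tilde\pi_t^{\mathcal N(K)}$, and no other feature of $\nu_t$ affects $\mathbb S[\nu](F)$.

For $t\ge r$, let $\mathbb Q_t^x$ be the law (1) with $\lambda_t$ replaced by the point mass $\delta_x$, and now put $h_t(x):=\mathbb Q_t^x(F)$. Then $h_r=f$ and $\pi_T(h_T)=\mathbb Q_T(F)$. Also $h_{t+1}=B_t^*h_t$, where $B_t^*(x,\mathrm dz)\propto p(z,x)\pi_t(\mathrm dz)$ is the exact backward kernel. With $\mu_t$ the time-$t$ marginal of $\mathbb S[\nu]$, telescoping gives
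$$
\mathbb S[\nu](F)-\mathbb Q_T(F)=(\nu_T-\pi_T)(h_T)+\sum_{t=r}^{T-1}\mu_{t+1}\bigl((B_{\nu_t}-B_t^*)h_t\bigr).\tag{A.8}
$$

The laws $\nu_T$ and $\pi_T$ are time-$T$ marginals of admissible laws. The laws $B_{\nu_t}(x,\cdot)$ and $B_t^*(x,\cdot)$ are the time-$t$ marginals of $P_t\otimes\delta_x$ reweighted by $p_K(x_t,x_{t+1})$ and of $\mathbb Q_t\otimes\delta_x$ reweighted by $p(x_t,x_{t+1})$. Both reweighted laws are admissible on $\mathbb X^{t+1}$, with $\delta_x$ in place of $\lambda_{t+1}$. By Lemma 2, the absolute value of (A.8) is thus at most
$$
\sum_{t=r}^T\sum_{u\in\mathbb V}\operatorname{osc}_u(h_t)\,\rho^{\ell(u)},\tag{A.9}
$$
where $\operatorname{osc}_u(h)$ is the supremum of $|h(x)-h(x')|$ over $x,x'$ which differ only at $u$.

For such $x\ne x'$, apply Lemma 1 to $\mathbb Q_t^x$ and $\mathbb Q_t^{x'}$, using the factors of all $v\in\mathbb V$. The reference measure is $\lambda_{1:t-1}\otimes(\delta_x+\delta_{x'})$, which is a product over sites. We take $W=\{(t,u)\}$, with $H$ and $H'$ proportional to the indicators of the values $x_u$ and $x'_u$ at that site. This shows that $\operatorname{osc}_u(h_t)$ is at most twice the total weight of the paths from $\{r\}\times J$ to $(t,u)$.

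A path with exactly $k$ interaction factors consists of $k$ legs followed by a temporal path. By (A.5), those starting in $\{r\}\times J$ have total weight at most $|J|\kappa\rho^k$. Each ends at a site $(t,u)$ with $\ell(u)\ge\max(n-k,0)$. Hence (A.9) is at most
$$
2\kappa|J|\sum_{k\ge0}\rho^{\max(k,n)}=2\kappa|J|\Bigl(n+\frac1{1-\rho}\Bigr)\rho^{\,n}.\qquad\square
$$
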